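# A Recession Condition for Exact Semidefinite Programming Relaxations of Extended Trust Region Subproblems with Several Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Li gave a recession condition under which a quadratic program with one quadratic constraint and a conic linear constraint has an exact semidefinite programming (SDP) relaxation. We extend their theorem to any number $m$ of possibly nonconvex quadratic constraints. At each boundary point of the set of multipliers with a convex Lagrangian, we consider a cone of nonascending recession directions. Assuming that some convex Lagrangian is strictly convex along the directions used, we prove that the relaxation is exact whenever none of these cones is a linear subspace of dimension less than $m$. We need no simultaneous diagonalizability, polyhedrality, primal Slater condition, or attainment. Under dual strict feasibility and feasibility of the conic constraint, the condition is sharp: if it fails, an arbitrarily small perturbation of the data produces a gap for some right-hand sides of the quadratic constraints. No perturbation is needed if $m=1$ or if the conic constraint set contains no line. In these cases the condition characterizes exactness for all such right-hand sides.

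**Keywords:** quadratically constrained quadratic programming • extended trust region subproblem • semidefinite programming • recession cone

## 1. Introduction

This paper concerns the quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
\min\quad & f_0(z):=\tfrac12 z^TCz+c^Tz\\
\text{s.t.}\quad & f_i(z):=\tfrac12 z^TB_iz+b_i^Tz+e_i\le 0,\quad i=1,\dots,m,\\
& A^Tz-d\le_{\mathcal K}0.
\end{aligned}\tag{P$_0$}
$$

Here $m\ge1$, the matrices $C,B_1,\dots,B_m$ are symmetric of order $n$, $A\in\mathbb R^{n\times p}$, and $\le_{\mathcal K}$ is the order induced by a proper cone $\mathcal K\subseteq\mathbb R^p$. Taking $A=0$ and $d=0$ removes the conic constraint. The standard semidefinite programming (SDP) relaxation is

$$
\begin{aligned}
\min\quad & \tfrac12 C\bullet Z+c^Tz\\
\text{s.t.}\quad & \tfrac12 B_i\bullet Z+b_i^Tz+e_i\le 0,\quad i=1,\dots,m,\\
& A^Tz-d\le_{\mathcal K}0,\qquad Z\succeq zz^T.
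\end{aligned}\tag{SDP$_0$}
$$

We call it *exact* if the two optimal values agree. For a multiplier $u\in\mathbb R^m$, write

$$
Q(u)=C+\sum_{i=1}^m u_iB_i,\qquad q(u)=c+\sum_{i=1}^m u_ib_i,\qquad I_{PSD}=\{u\in\mathbb R^m_+:Q(u)\succeq0\}.
$$

With a single ball constraint and linear inequalities, (P$_0$) is the extended trust region subproblem. Jeyakumar and Li [12] and Hsia and Sheu [10] obtained exactness for it from dimension conditions. Locatelli [16] and Ho-Nguyen and Kılınç-Karzan [9] weakened these to the solvability of a linear system. Jiang and Li [13] then allowed one arbitrary quadratic constraint together with a conic constraint. Their condition 2.2 asks that the interval $I_{PSD}$ have nonempty interior. It also asks that, at each endpoint $u$ where $\mathrm{Null}(Q(u))$ is larger than $N_0=\mathrm{Null}(C)\cap\mathrm{Null}(B_1)$, some $y\notin N_0$ satisfy

$$
Q(u)y=0,\qquad A^Ty\le_{\mathcal K}0,\qquad q(u)^Ty\le0. \tag{1}
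$$

Their theorems 2.1 and 2.2 give exactness under this condition when the relaxation has an optimal solution; the first also assumes a Slater condition. They leave the extension to general QCQPs for future research.

For several quadratic constraints, Burer and Ye [4] and Locatelli [17] gave conditions for diagonal problems, and Wang and Kılınç-Karzan [21] treated polyhedral multiplier sets. For nonpolyhedral sets, the conditions of Wang and Kılınç-Karzan [20, 22] guarantee one of two stronger properties: the relaxation describes the convex hull of the epigraph, or it has the same minimizers as the original problem. Other results use sign patterns (Kim and Kojima [14], Zhang [23]), matrix or complex variables (Beck [1], Beck and Eldar [2]), separability (Kojima et al. [15]), or convexity of a joint range (Huy et al. [11]). The idea that a high multiplicity at the edge of the spectrum produces hidden convexity appears in Matveev [18] and Gutkin et al. [7].

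Solvability of (1) at all boundary multipliers no longer implies exactness when $m\ge2$ (Example 3.1). We show that only one further obstruction has to be excluded: the solutions of (1) may form a nonzero subspace of dimension less than $m$. Our results are as follows.

1. Under a definiteness assumption weaker than dual strict feasibility, (SDP$_0$) is exact if no boundary cone of directions is a subspace of dimension less than $m$ (Theorem 2.1). This contains theorems 2.1 and 2.2 of [13] as the case $m=1$. If an optimal primal–dual pair exists, only multipliers near the dual solution need to be examined (Theorem 2.2).
2. Under dual strict feasibility, and when the conic constraint is feasible, the condition is necessary for exactness to hold for all $e$ and all nearby data (Theorem 3.1). For four classes of problems it is necessary and sufficient for exactness for all $e$, with the other data fixed (Corollary 3.1).

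The proof in [13] moves along one ray until the quadratic constraint becomes active. We replace that step by a continuous choice of directions and a fixed point argument. Section 2 develops this argument and derives an S-lemma. Section 3 treats necessity, special classes, and examples, and Section 4 concludes.

### 1.1. Notation

We write $v(\cdot)$ for the optimal value of a problem, with value $+\infty$ if it is infeasible. We set $g=(f_1,\dots,f_m)^T$ and $h(u,z)=f_0(z)+u^Tg(z)$, and

$$
\mathcal S=\{z:A^Tz-d\le_{\mathcal K}0\},\qquad \mathcal R=\{y:A^Ty\le_{\mathcal K}0\}.
$$

The boundary of $I_{PSD}$ is taken relative to the orthant:
$$\partial I_{PSD}=I_{PSD}\cap\mathrm{cl}(\mathbb R^m_+\setminus I_{PSD}).$$
The matrix $Q(u)$ is singular at every point of this set. We denote by $\Pi_F$ the Euclidean projection onto a closed convex set $F$, by $\mathcal P^*$ the dual of a cone $\mathcal P$, and by $\mathbb S$ the unit sphere of $\mathbb R^n$.

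## 2. Convex Relaxation and Exactness Conditions

### 2.1. Blanket Assumption

The following assumption is in force throughout this section.

**Assumption 2.1.** *A closed convex cone $\mathcal P\subseteq\mathcal R$ and a multiplier $u^\circ\in I_{PSD}$ are given such that $y^TQ(u^\circ)y>0$ for all $y\in\mathcal P\setminus\{0\}$.*

If $Q(u^\circ)\succ0$, one may take $\mathcal P=\mathcal R$. Smaller cones accommodate a common null space of the Hessians. For $u\in I_{PSD}$, define the closed convex cone

$$
D(u)=\{y\in\mathcal P:\ Q(u)y=0,\ q(u)^Ty\le0\}.
$$

**Condition 2.1.** *For every $u\in\partial I_{PSD}$, the cone $D(u)$ is not a linear subspace of dimension less than $m$.*

Equivalently, either $D(u)$ contains a vector $y$ with $-y\notin D(u)$, or it is a subspace of dimension at least $m$. The alternative may vary with $u$. For $m=1$, the requirement is just $D(u)\ne\{0\}$. The condition does not involve $d$ or $e$.

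We work with the aggregated convex relaxation (compare Fujie and Kojima [5])

$$
\min\{t:\ h(u,z)\le t\ \ \forall u\in I_{PSD},\ \ z\in\mathcal S\}. \tag{P$_1$}
$$

If $(z,Z)$ is feasible for (SDP$_0$) with objective value $t$, then

$$
h(u,z)\le h(u,z)+\tfrac12Q(u)\bullet(Z-zz^T)\le t\qquad\forall u\in I_{PSD}. \tag{2}
$$

Hence $(z,t)$ is feasible for (P$_1$), and $v(\mathrm P_1)\le v(\mathrm{SDP}_0)\le v(\mathrm P_0)$.

### 2.2. Continuous Choice of Directions

The cones $D(u)$ can jump as $u$ varies, so we choose directions only approximately. The skeleton induction below is a standard method for approximating set-valued maps (see Górniewicz et al. [6]). We prove the version that we need.

**Lemma 2.1.** *Let $G\subset\mathbb R^m\times\mathbb S$ be nonempty and compact, and suppose that its projection $X$ onto $\mathbb R^m$ has empty interior. Suppose that each fiber $G(u)$, $u\in X$, equals $D(u)\cap\mathbb S$ for a closed convex cone $D(u)$ that is not a subspace of dimension less than $m$. Then every open set $W\subseteq\mathbb R^m\times\mathbb R^n$ containing $G$ contains the graph of a continuous map $\varphi:X\to\mathbb R^n$.*

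**Proof.** For $u\in X$ and $\epsilon>0$, put

$$
O(u,\epsilon)=\{y:\mathrm{dist}(y,G(u))<\epsilon\},\qquad E(u,\epsilon)=\{u':\|u'-u\|<\epsilon\}\times O(u,\epsilon),
$$

and let $G_\epsilon=\bigcup_{u\in X}E(u,\epsilon)$. We first prove two claims.

*Claim 1. If $\epsilon<1$ and $1\le j\le m-1$, every continuous map from the boundary of a $j$-dimensional cube into $O(u,\epsilon)$ extends continuously to a map of the cube into $O(u,\epsilon)$.*

Let $y\in O(u,\epsilon)$ and $\bar y=\Pi_{D(u)}y$. Every $w\in G(u)$ satisfies $w^Ty\le w^T\bar y\le\|\bar y\|$. Some $w\in G(u)$ has $\|y-w\|<1$ and hence $w^Ty>0$, so $\bar y\neq0$. Because $\bar y^Ty=\|\bar y\|^2$, the point $r(y)=\bar y/\|\bar y\|$ is a nearest point of $G(u)$ to $y$. The map $r$ is continuous, and the segment $[y,r(y)]$ lies in $O(u,\epsilon)$. The given map is therefore homotopic within $O(u,\epsilon)$ to a map into $G(u)$.

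If $D(u)$ is a subspace, $G(u)$ is a sphere of dimension at least $m-1>j-1$. Every map from a $(j-1)$-sphere into it is then null-homotopic. Otherwise, choose $w\in D(u)$ with $-w\notin D(u)$. For $y\in G(u)$ and $s\in[0,1]$, the vector $(1-s)y+sw$ is a nonzero element of $D(u)$, and normalizing it contracts $G(u)$ to a point. In both cases the given map is null-homotopic in $O(u,\epsilon)$, so it extends.

*Claim 2. For every $\epsilon>0$ there is $\delta(\epsilon)\in(0,\epsilon)$ with the following property. If $\sigma\subset\mathbb R^m$ has diameter less than $\delta(\epsilon)$, then $G_{\delta(\epsilon)}\cap(\sigma\times\mathbb R^n)$ lies in a single set $E(u,\epsilon)$ with $u\in X$.*

Otherwise there are $\delta_k\downarrow0$ and sets $\sigma_k$ of diameter less than $\delta_k$ such that $G_{\delta_k}\cap(\sigma_k\times\mathbb R^n)$ lies in no $E(u,\epsilon)$. These intersections are nonempty, so along a subsequence $\sigma_k$ shrinks to a point $u\in X$. Choose $(u^k,y^k)$ in the $k$th intersection and outside $E(u,\epsilon)$. As $u^k\to u$, we have $\mathrm{dist}(y^k,G(u))\ge\epsilon$ for large $k$. But the distance from $(u^k,y^k)$ to the compact set $G$ tends to zero, so $y^k$ has a limit point in $G(u)$. This is a contradiction.

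Now choose $\epsilon\in(0,1)$ with $G_{2\epsilon}\subseteq W$. Set $\epsilon_{m-1}=\epsilon$ and $\epsilon_{j-1}=\delta(\epsilon_j)$ for $j=m-1,\dots,1$. Take a regular grid of closed cubes in $\mathbb R^m$ of diameter less than $\epsilon_0$, and retain the finitely many cubes that meet $X$. Let $K_j$ be the union of their faces of dimension at most $j$.

We construct a continuous map $\varphi_0$ on $K_j$ with graph in $G_{\epsilon_j}$, by induction on $j$. For each vertex, choose $u\in X$ at distance less than $\epsilon_0$ and assign any value in $G(u)$. Suppose that $\varphi_0$ is defined on $K_{j-1}$, where $j\le m-1$, and let $\sigma$ be a $j$-dimensional face. By Claim 2, the graph of $\varphi_0$ over the boundary of $\sigma$ lies in some $E(u,\epsilon_j)$. The ball of radius $\epsilon_j$ about $u$ then contains $\sigma$, by convexity. Claim 1 extends $\varphi_0$ over $\sigma$ with graph in $E(u,\epsilon_j)$. This completes the induction.

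Finally, each retained cube has an interior point outside $X$. Project the part of $X$ in that cube radially from this point onto the boundary of the cube. These projections fix boundary points, so together they define a continuous map $\pi:X\to K_{m-1}$ with $\|\pi(u)-u\|<\epsilon$. The graph of $\varphi=\varphi_0\circ\pi$ lies in $G_{2\epsilon}\subseteq W$. □

### 2.3. Exactness of the Relaxations

We begin with a compact set of multipliers.

**Lemma 2.2.** *Let $U\subset\mathbb R^m$ be compact and convex, and put $\Gamma=\{u\in U:Q(u)\succeq0\}$ and $X=\Gamma\cap\mathrm{cl}(U\setminus\Gamma)$. Suppose that some $\hat u\in\Gamma$ satisfies $y^TQ(\hat u)y>0$ on $\mathcal P\setminus\{0\}$. Suppose also that, for every $u\in X$, the cone $D(u)$, defined by the formula above, is not a subspace of dimension less than $m$. If $h(u,z)\le t$ for all $u\in\Gamma$, then there is $y\in\mathcal P$ such that $h(u,z+y)\le t$ for all $u\in U$.*

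**Proof.** If $X=\emptyset$, then $\Gamma=U$ because $U$ is connected, and we take $y=0$. Assume $X\neq\emptyset$, and write $H(u,y)=h(u,z+y)-t$. By the choice of $\hat u$ and compactness of $\mathcal P\cap\mathbb S$, there is $T>0$ such that

$$
H(\hat u,y)\ge1\qquad\text{for all }y\in\mathcal P\text{ with }\|y\|\ge T. \tag{3}
$$

The set $G=\{(u,y):u\in X,\ y\in D(u)\cap\mathbb S\}$ is compact and projects onto $X$. The set $X$ has empty interior, because each of its points is a limit of points outside $\Gamma$. For $(u,y)\in G$, the equation $Q(u)y=0$ gives

$$
H(u,Ty)=H(u,0)+T\,q(u)^Ty\le0.
$$

Fix $\epsilon\in(0,1)$. It follows that $G$ lies in the open set

$$
W=\{(u,y):\ H(u,T\Pi_{\mathcal P}y)<\epsilon<H(\hat u,T\Pi_{\mathcal P}y)\}.
$$

Take $\varphi$ from Lemma 2.1 and extend it continuously to $\Gamma$ by the Tietze theorem. Put $\psi(u)=T\,\Pi_{\mathcal P}\varphi(u)$.

The closed set $F=\{u\in\Gamma:H(u,\psi(u))\ge\epsilon\}$ is disjoint from $X$. Choose a continuous $\chi:\Gamma\to[0,1]$ that equals one on $X$ and zero on $F$, and let $y(u)=\chi(u)\psi(u)\in\mathcal P$. For $u\in\Gamma$, the function $H(u,\cdot)$ is convex and $H(u,0)\le0$. Therefore

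$$
H(u,y(u))<\epsilon\quad\forall u\in\Gamma,\qquad\qquad H(\hat u,y(u))>\epsilon\quad\forall u\in X. \tag{4}
$$

We now use the usual existence argument for variational inequalities (Hartman and Stampacchia [8]). By Brouwer's theorem, the continuous map

$$
u\mapsto\Pi_\Gamma\big(u+g(z+y(u))\big)
$$

has a fixed point $\bar u\in\Gamma$. Put $y_\epsilon=y(\bar u)$. The characterization of the projection gives $g(z+y_\epsilon)^T(u-\bar u)\le0$ for all $u\in\Gamma$. Together with (4), this yields

$$
H(u,y_\epsilon)\le H(\bar u,y_\epsilon)<\epsilon\qquad\forall u\in\Gamma. \tag{5}
$$

Taking $u=\hat u$ and using the second part of (4), we see that $\bar u\notin X$. Hence $\Gamma$ contains a neighborhood of $\bar u$ in $U$. A local maximizer of the affine function $H(\cdot,y_\epsilon)$ on the convex set $U$ is a global maximizer, so (5) holds for all $u\in U$.

By (3) and (5), $\|y_\epsilon\|<T$. Any limit point of $y_\epsilon$ as $\epsilon\downarrow0$ has the required property. □

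We can now prove the main theorem.

**Theorem 2.1.** *Suppose that Assumption 2.1 and Condition 2.1 hold. For every feasible solution $(z,t)$ of* (P$_1$)*, there is $y\in\mathcal P$ such that $z+y$ is feasible for* (P$_0$) *and $f_0(z+y)\le t$. Consequently, for all $d$ and $e$,*

$$
v(\mathrm P_0)=v(\mathrm{SDP}_0)=v(\mathrm P_1),
$$

*and if one of the three problems has an optimal solution, then so do the other two.*

**Proof.** For $\rho\ge\max_i u_i^\circ$, apply Lemma 2.2 with $U=[0,\rho]^m$ and $\hat u=u^\circ$. Its hypotheses hold because $X\subseteq\partial I_{PSD}$. We obtain $y_\rho\in\mathcal P$ such that

$$
f_0(z+y_\rho)+\rho\sum_{i=1}^m\max\{f_i(z+y_\rho),0\}=\max_{u\in U}h(u,z+y_\rho)\le t.
$$

In particular, $h(u^\circ,z+y_\rho)\le t$. By Assumption 2.1, the vectors $y_\rho$ are bounded. A limit point $y\in\mathcal P$ as $\rho\to\infty$ satisfies $f_0(z+y)\le t$ and $g(z+y)\le0$. Also $z+y\in\mathcal S$, because $\mathcal P\subseteq\mathcal R$.

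Thus a feasible solution of (P$_1$) gives one of (P$_0$) with no larger objective value. The same is true from (P$_0$) to (SDP$_0$), by taking $Z=zz^T$, and from (SDP$_0$) to (P$_1$), by (2). The remaining assertions follow. □

**Remark 2.1.** Theorem 2.1 contains theorems 2.1 and 2.2 of Jiang and Li [13]. Let $m=1$ and assume their condition, as recalled in Section 1. At a point $\lambda_j\in\partial I_{PSD}$, the null space of $Q(\lambda_j)$ is larger than $N_0$; otherwise $Q(u)\succeq0$ for all nearby $u$. So (1) has a solution $y_j\notin N_0$ there.

Let $\mathcal P$ be the cone generated by these at most two vectors. It meets $N_0$ only at zero. Indeed, with two endpoints, $\alpha_1y_1+\alpha_2y_2\in N_0$ gives $\alpha_2Q(\lambda_1)y_2=0$. Since $Q(\lambda_2)y_2=0$ and $y_2\notin N_0$, this forces $\alpha_2=0$, and then $\alpha_1=0$. Any interior point $u^\circ$ of $I_{PSD}$ has $\mathrm{Null}(Q(u^\circ))=N_0$. Hence Assumption 2.1 and Condition 2.1 hold, and (P$_1$) is the aggregated relaxation of [13].

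**Remark 2.2.** Quadratic equalities are also allowed in Theorem 2.1. Drop the sign restrictions on their multipliers in the definitions of $I_{PSD}$ and $\partial I_{PSD}$, and use the corresponding factors $[-\rho,\rho]$ in $U$.

For a given instance, the condition is needed only locally.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. Let $(z^*,Z^*)$ be feasible for* (SDP$_0$) *with objective value $t^*$, and let $u^*\in I_{PSD}$ satisfy $h(u^*,z)\ge t^*$ for all $z\in\mathcal S$. If the requirement of Condition 2.1 holds at all points of $\partial I_{PSD}$ in some neighborhood of $u^*$, then $v(\mathrm P_0)=v(\mathrm{SDP}_0)=t^*$, and* (P$_0$) *has an optimal solution.*

**Proof.** By (2), $v(\mathrm{SDP}_0)=t^*$. Let $U=\{u\ge0:\|u-u^*\|\le\delta\}$, with $\delta>0$ so small that $U$ lies in the given neighborhood. For small $s>0$, the point $\hat u=(1-s)u^*+su^\circ$ meets the requirement of Lemma 2.2. By (2) and that lemma, there is $\bar z\in z^*+\mathcal P\subseteq\mathcal S$ with

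$$
h(u,\bar z)\le t^*\le h(u^*,\bar z)\qquad\forall u\in U.
$$

Thus $u^*$ maximizes the affine function $h(\cdot,\bar z)$ over $\mathbb R^m_+$ locally, and hence globally. This means that $g(\bar z)\le0$ and $(u^*)^Tg(\bar z)=0$. Therefore $\bar z$ is feasible and $f_0(\bar z)=t^*$. □

### 2.4. An S-Lemma with Several Quadratic Inequalities

**Corollary 2.1.** *Suppose that Assumption 2.1 and Condition 2.1 hold, and that some $\hat z$ satisfies $g(\hat z)<0$ and $A^T\hat z-d<_{\mathcal K}0$. For $\gamma\in\mathbb R$, the following are equivalent:*

1. *$f_0(z)+\gamma\ge0$ for every feasible solution $z$ of* (P$_0$)*.*
2. *There are $u\ge0$ and $w\in\mathcal K^*$ such that $h(u,z)+w^T(A^Tz-d)+\gamma\ge0$ for all $z\in\mathbb R^n$.*

**Proof.** Clearly statement 2 implies statement 1. If statement 1 holds, Theorem 2.1 gives $v(\mathrm{SDP}_0)\ge-\gamma$. The pair $(\hat z,\hat z\hat z^T+\epsilon I)$ is strictly feasible for small $\epsilon>0$. By conic duality (Ben-Tal and Nemirovski [3]), there are $u\ge0$ and $w\in\mathcal K^*$ for which the Lagrangian of (SDP$_0$) is at least $-\gamma$ whenever $Z\succeq zz^T$. Take $Z=zz^T$. □

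## 3. Necessity and Comparisons

### 3.1. Necessity of Condition 2.1

In this subsection we use all recession directions.

**Assumption 3.1.** *The set $\mathcal S$ is nonempty, $Q(u^\circ)\succ0$ for some $u^\circ\ge0$, and $\mathcal P=\mathcal R$.*

Write $\nu(y)=\tfrac12(y^TB_1y,\dots,y^TB_my)^T$, and let $J(z)$ be the $m\times n$ matrix with rows $(B_iz+b_i)^T$. Then $g(z+y)=g(z)+J(z)y+\nu(y)$.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds. Let $\bar u\in I_{PSD}$ have positive entries, let $N=\mathrm{Null}(Q(\bar u))\neq\{0\}$, and suppose that $L=D(\bar u)$ is a subspace. Then $h(\bar u,\cdot)$ has a minimizer over $\mathcal S$, and $V=\mathrm{span}\,\nu(N)$ is nonzero. If* (SDP$_0$) *is exact for all $e\in\mathbb R^m$, then every such minimizer $\bar z$ satisfies*

$$
\dim\{y\in L:\ J(\bar z)y\in V\}\ \ge\ \dim V. \tag{6}
$$

**Proof.** Both $\mathcal S$ and $h(\bar u,\cdot)$ are invariant under translation by $L$. Every nonempty sublevel set of $h(\bar u,\cdot)$ in $\mathcal S$ is closed and convex with recession cone $L$, so its intersection with $L^\perp$ is compact. The set $M$ of minimizers is therefore nonempty and is the sum of a compact set and $L$. It does not depend on $e$. Any two points of $M$ differ by an element of $N$, since $h(\bar u,\cdot)$ is strictly convex in all other directions. Moreover,

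$$
(u^\circ-\bar u)^T\nu(y)=\tfrac12y^TQ(u^\circ)y\qquad\forall y\in N, \tag{7}
$$

which shows that $V\ne\{0\}$.

Now assume exactness for all $e$. Let $\mathcal N$ be the convex cone of finite sums $\eta=\sum_j\nu(y_j)$ with $y_j\in N$. Fix such an $\eta$ and $s>0$, and choose $e$ so that $g(\bar z)=-s\eta$. The pair

$$
\Big(\bar z,\ \bar z\bar z^T+s\sum_jy_jy_j^T\Big)
$$

is feasible for (SDP$_0$), with all $m$ quadratic constraints active. Its objective value is $h(\bar u,\bar z)$, because $Q(\bar u)y_j=0$. Hence $v(\mathrm P_0)\le h(\bar u,\bar z)$.

On the feasible set, $f_0$ dominates the coercive function $h(u^\circ,\cdot)$. So (P$_0$) has an optimal solution $z_s$, and

$$
h(\bar u,\bar z)\le h(\bar u,z_s)=f_0(z_s)+\bar u^Tg(z_s)\le h(\bar u,\bar z)+\bar u^Tg(z_s).
$$

As $\bar u>0$ and $g(z_s)\le0$, we obtain $g(z_s)=0$ and $z_s\in M$. Thus $x_s=z_s-\bar z$ lies in $N$, stays within a bounded distance of $L$, and satisfies

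$$
J(\bar z)x_s+\nu(x_s)=s\eta. \tag{8}
$$

In particular, $J(\bar z)x_s\in V$. Multiplying (8) by $(u^\circ-\bar u)^T$ and using (7) shows that $x_s/\sqrt s$ is bounded as $s\to\infty$. Any limit point $y$ belongs to $L$ and satisfies $J(\bar z)y\in V$. Dividing (8) by $s$ gives $\nu(y)=\eta$.

We have shown that $\nu$ maps the subspace in (6) onto $\mathcal N$, which has nonempty interior in $V$. A polynomial map from a space of dimension less than $\dim V$ has an image of measure zero in $V$. This proves (6). □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds.*

1. *If $D(u)=\{0\}$ for some $u\in\partial I_{PSD}$, then $v(\mathrm{SDP}_0)<v(\mathrm P_0)$ for some $e$.*
2. *If Condition 2.1 fails, there are arbitrarily small perturbations of $(C,c,b_1,\dots,b_m)$ after which $v(\mathrm{SDP}_0)<v(\mathrm P_0)$ for some $e$.*

**Proof.** For part 1, we first pass to a positive multiplier. By continuity we may assume $u^\circ>0$, and we may choose $u^k>0$ outside $I_{PSD}$ with $u^k\to u$. Let $w^k$ be the last point of $I_{PSD}$ on the segment from $u^\circ$ to $u^k$. Then $w^k>0$ and $w^k\in\partial I_{PSD}$. Also $w^k\to u$, because $Q(u^\circ+s(u-u^\circ))\succ0$ for every $s\in[0,1)$.

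If every $D(w^k)$ contained a unit vector, a limit point of these vectors would lie in $D(u)$. Hence $D(w^k)=\{0\}$ for some $k$. With $\bar u=w^k$, inequality (6) fails, and Lemma 3.1 gives the gap.

For part 2, let $u\in\partial I_{PSD}$ be such that $L=D(u)$ is a subspace of dimension $k<m$. For small $\epsilon>0$, replace $C$ by $C-\epsilon\sum_iB_i$ and $c$ by $c-\epsilon\sum_ib_i$. Assumption 3.1 is preserved. Up to a constant, the new Lagrangian at $\bar u=u+\epsilon(1,\dots,1)^T>0$ equals the old one at $u$. Let $\bar z$ and $V$ be as in Lemma 3.1.

Next replace each $b_i$ by $b_i+\delta_i$, and replace $c$ by $c-\sum_i\bar u_i\delta_i$. This leaves $h(\bar u,\cdot)$, $L$, and $V$ unchanged, and it adds $\delta_i^T$ to the $i$th row of $J(\bar z)$. We can therefore choose arbitrarily small $\delta_i$ so that the map $L\to\mathbb R^m/V$ induced by $J(\bar z)$ has maximal rank. Its kernel then has dimension

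$$
\max\{0,\ k-m+\dim V\}<\dim V.
$$

So (6) fails for the perturbed data. □

Under Assumption 3.1, Condition 2.1 thus implies exactness for all $e$, and it is implied by exactness for all $e$ on a neighborhood of the data. In several cases the neighborhood is unnecessary.

**Corollary 3.1.** *Suppose that Assumption 3.1 and one of the following hold:*

1. *$m=1$.*
2. *$\mathrm{Null}(A^T)=\{0\}$, that is, $\mathcal S$ contains no line.*
3. *$C=I_k\otimes\bar C$, $B_i=I_k\otimes\bar B_i$ for all $i$, and $A=I_k\otimes\bar A$, where $k\ge m$.*
4. *$m=2$, and* (P$_0$) *is the real form of a complex problem with Hermitian quadratic forms and a complex linear map $A^T$.*

*Then* (SDP$_0$) *is exact for all $e\in\mathbb R^m$ if and only if system* (1) *has a nonzero solution for every $u\in\partial I_{PSD}$.*

**Proof.** Necessity is part 1 of Theorem 3.1. For sufficiency, suppose that $D(u)$ is a subspace. We claim that

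$$
D(u)=\mathrm{Null}(Q(u))\cap\mathrm{Null}(A^T). \tag{9}
$$

The inclusion $\subseteq$ holds because $\mathcal K$ is pointed. Conversely, for every $y$ on the right-hand side, either $y$ or $-y$ lies in $D(u)$, and hence both do.

The space in (9) is zero in case 2. Its dimension is a multiple of $k$ in case 3 and is even in case 4. So in all four cases, a nonzero subspace $D(u)$ has dimension at least $m$. Theorem 2.1 applies. □

Cases 3 and 4 extend the exactness results of Beck [1] and Beck and Eldar [2] to problems with a conic constraint of any size. Identity (9) also shows that, under Assumption 3.1, Condition 2.1 holds if

$$
\dim\big(\mathrm{Null}(Q(u))\cap\mathrm{Null}(A^T)\big)\ge m\qquad\forall u\in\partial I_{PSD}.
$$

This is an $m$-constraint form of the rank condition of Hsia and Sheu [10].

### 3.2. A Verifiable Class and Two Examples

A symmetric matrix $B$ is a *Z-transformation* on a proper cone $\mathcal P$ if $w^TBy\le0$ whenever $y\in\mathcal P$, $w\in\mathcal P^*$, and $w^Ty=0$. For such data, Condition 2.1 can be verified one function at a time.

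**Corollary 3.2.** *Let $\mathcal P\subseteq\mathcal R$ be a proper cone. If $C,B_1,\dots,B_m$ are Z-transformations on $\mathcal P$ and $-c,-b_1,\dots,-b_m\in\mathcal P^*$, then* (SDP$_0$) *is exact.*

**Proof.** Let $(\bar z,\bar Z)$ be feasible for (SDP$_0$). Add the constraint $\|z\|^2\le\mathrm{tr}\,\bar Z$. The hypotheses are preserved, $(\bar z,\bar Z)$ remains feasible, and Assumption 2.1 now holds.

For $u\in\partial I_{PSD}$, the matrix $Q(u)$ is a singular positive semidefinite Z-transformation. Since $\mathcal P^*$ is pointed, $Q(u)$ has a null vector $x\notin-\mathcal P^*$. Moreau's decomposition gives $x=y-w$ with $y\in\mathcal P\setminus\{0\}$, $w\in\mathcal P^*$, and $w^Ty=0$. Then

$$
y^TQ(u)y=w^TQ(u)y\le0,
$$

so $Q(u)y=0$. As $-q(u)\in\mathcal P^*$, we have $y\in D(u)$, whereas $-y\notin\mathcal P$. Theorem 2.1 gives a feasible solution of (P$_0$) whose objective value is no larger than that of $(\bar z,\bar Z)$. □

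For $\mathcal P=\mathbb R^n_+$ and no conic constraint, this is the known class with nonpositive off-diagonal data [14, 23]. For the second order cone, nonzero orthogonal pairs are multiples of $(1,w)$ and $(1,-w)$ with $\|w\|=1$. So $\begin{pmatrix}\alpha&\beta^T\\ \beta&B'\end{pmatrix}$ is a Z-transformation exactly when $B'\succeq\alpha I$, with $\beta$ arbitrary (compare Stern and Wolkowicz [19]). The hypotheses on each quadratic function then reduce to one eigenvalue inequality and one norm inequality.

**Example 3.1.** A familiar intersection of balls shows that $m$ cannot be replaced by $m-1$ in Condition 2.1, even at a single multiplier. Let $m\ge2$, and let the unit vectors $a_1,\dots,a_m\in\mathbb R^{m-1}$ be the vertices of a regular simplex centered at zero. Consider

$$
\min\{-\|z\|^2:\ \|z-a_i\|^2\le4,\ i=1,\dots,m\}.
$$

With $\mathcal P=\mathbb R^{m-1}$, we have $\partial I_{PSD}=\{u\ge0:\sum_iu_i=1\}$. The cone $D(u)$ is a half-space, except at $u=(1/m,\dots,1/m)^T$, where it is $\mathbb R^{m-1}$.

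Averaging the relaxed constraints gives $\mathrm{tr}\,Z\le3$, and equality is feasible with $z=0$. So $v(\mathrm{SDP}_0)=-3$. On the other hand, every nonzero feasible $z$ satisfies $\|z\|^2\le3+2\min_ia_i^Tz<3$. By compactness, $v(\mathrm P_0)>-3$.

**Example 3.2.** Consider

$$
\begin{aligned}
\min\quad & z_2^2-z_1^2-z_3^2-2z_1(z_2+1)\\
\text{s.t.}\quad & z_1^2+z_3^2+e_1\le0,\qquad 2z_1(z_2+1)+e_2\le0,\qquad z_2,z_3\ge0.
\end{aligned}
$$

With $s=u_1-1$ and $\tau=u_2-1$,

$$
Q(u)=2\begin{pmatrix}s&\tau&0\\ \tau&1&0\\0&0&s\end{pmatrix},\qquad q(u)=\begin{pmatrix}2\tau\\0\\0\end{pmatrix}.
$$

Thus $I_{PSD}=\{u\ge0:s\ge\tau^2\}$ is not polyhedral, and $Q(u)\succ0$ at $u=(2,1)^T$. Take $\mathcal P=\mathcal R=\mathbb R\times\mathbb R^2_+$. At a boundary point with $\tau\ne0$, the cone $D(u)$ is the ray through $(-\mathrm{sign}\,\tau,|\tau|,0)^T$. At $\tau=0$, it is the half-plane $\{y:y_2=0,\ y_3\ge0\}$. By Theorem 2.1, the relaxation is exact for all $e$.

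A multiplicity argument does not apply here, because $Q(u)$ has nullity one at all boundary points but one. Nor does the common device of tilting $c$ so that the Lagrangian strictly decreases along all chosen directions [14, 21]: the rays approach opposite vectors as $\tau\to0^\pm$.

For $e=(-1,0)^T$, the unique optimal solution is $(0,0,1)^T$, with value $-1$. However, $z=0$ and $Z=\mathrm{diag}(1,0,0)$ are optimal for the relaxation. The relaxation therefore has additional minimizers and does not describe the convex hull of the epigraph. Conditions that guarantee convex hull exactness or identical minimizers, such as those in [20, 22], cannot cover this instance.

## 4. Conclusions

We have extended the recession condition of Jiang and Li [13] from one quadratic constraint to any number of them. Under Assumption 2.1, the SDP relaxation is exact unless some boundary cone of directions is a subspace of dimension less than $m$. Under Assumption 3.1, every such subspace leads to a gap for some right-hand sides after an arbitrarily small perturbation of the data.

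Three questions remain. First, our theorem does not cover the case in which $I_{PSD}$ is a single point, treated for $m=1$ and simultaneously diagonalizable forms in theorem 2.7 of [13]. Second, for $m\ge2$ the condition generally involves a continuum of multipliers, and we give a direct test only for structured classes. Third, the feasible point in Theorem 2.1 comes from a fixed point argument, and we do not know whether it can always be computed efficiently.
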